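# Spurious Decreases in Nearly-Isotonic Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nearly-isotonic regression, tuned by $C_p$, lets the data decide whether a trend is monotone. We ask how often the selected fit decreases when the trend does not. For normal errors and any smooth regression function with positive derivative, we prove that this probability tends to $0.5456\ldots$, the extinction probability of a branching process with Poisson$(4/3)$ offspring. The limit depends on neither the function nor the noise level. The reason is that, starting from the isotonic fit, the drops in residual sum of squares between successive knots are asymptotically independent exponentials with mean $3\sigma^2/2$. The same constant holds deep into the path, where fit gained, degrees of freedom spent and loss incurred stand in the ratio $3:2:1$. We obtain the limit law of the number of spurious decreases, a phase transition at a charge of $3\sigma^2/2$ per piece, and a calibration: replacing the 2 in $C_p$ by 4.73 brings the limiting error rate to 5%.

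Key words: *nearly-isotonic regression*, *Mallows' $C_p$*, *solution path*, *testing monotonicity*, *random walk*

## 1 Introduction

Nearly-isotonic regression (Tibshirani, Hoefling & Tibshirani 2011) fits data $y_1,\ldots,y_n$ by

$$\hat\beta_\lambda=\operatorname*{argmin}_{\beta\in\mathbb R^n}\ \frac12\sum_{i=1}^n(y_i-\beta_i)^2+\lambda\sum_{i=1}^{n-1}(\beta_i-\beta_{i+1})_+. \tag{1}$$

As $\lambda$ grows, the constant pieces of the fit merge, until it becomes the isotonic regression $\hat\beta_\infty$. Those authors showed that the number of pieces $K_\lambda$ is unbiased for the degrees of freedom, and proposed choosing $\lambda$ to minimize

$$\hat C_p(\lambda)=\|y-\hat\beta_\lambda\|^2-n\sigma^2+2\sigma^2K_\lambda. \tag{2}$$

They also proposed the path as a check on the assumption of monotonicity. This raises a question. If the trend really is increasing, how often does (2) select a fit that is not?

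Later work on (1) includes risk bounds (Minami 2020), an extension to exponential families (Matsuda & Miyatake 2025) and pointwise min-max formulas (Chatterjee & Ghoshal 2026). Ghoshal et al. (2027) give pointwise limit laws for the related fused lasso with deterministic tuning. We know of no distribution theory for the fit selected by (2).

The classical counterpart of our question concerns nested least squares models. There Shibata (1976) and Woodroofe (1982) used random walk theory to show that AIC stops at the right model with limiting probability about 0.71. For the lasso, Lockhart et al. (2014) found exponential limits for scaled spacings of null knots, and Tasaka & Suzuki (2025) give conditional spacing tests for the fused lasso. Those results concern contrasts with mean zero. Here the relevant contrasts have negative means, as large in order of magnitude as the knots themselves.

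In this paper we show that the end of the nearly-isotonic path nevertheless has a limit with no unknown parameters. We also control the rest of the path, and so determine the limiting behavior of the global minimizer of (2).

## 2 The end of the path

Unless we say otherwise, the model is

$$y_i=\mu_i+\sigma z_i,\qquad \mu_i=f(i/n),\qquad f\in C^2[0,1],\qquad \min f'>0, \tag{3}$$

with independent standard normal $z_i$. Both $f$ and $\sigma$ are fixed, and $n\to\infty$. We compare each fit with the isotonic fit through its extra pieces, its gain in fit, and its extra loss:

$$N(\lambda)=K_\lambda-K_\infty,\qquad D(\lambda)=\frac{\|y-\hat\beta_\infty\|^2-\|y-\hat\beta_\lambda\|^2}{\sigma^2},\qquad \Delta(\lambda)=\frac{\|\hat\beta_\lambda-\mu\|^2-\|\hat\beta_\infty-\mu\|^2}{\sigma^2}.$$

List the knots of the path in decreasing order, $\lambda_1>\lambda_2>\cdots$, and end the list with 0. Almost surely just one pair of pieces merges at each knot, since a tie imposes one of finitely many nontrivial linear equations on $y$. Hence $N(\lambda_{k+1})=k$. We call $\hat\beta_{\lambda_{k+1}}$ the *$k$th fit*, and write $D_k=D(\lambda_{k+1})$ and $\Delta_k=\Delta(\lambda_{k+1})$. Only the 0th fit is monotone.

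A *decline* of a fit is a maximal run of two or more consecutive pieces with decreasing values. Let $\xi_1,\xi_2,\ldots$ be independent standard exponentials, with $\Gamma_k=\xi_1+\cdots+\xi_k$ and $\Gamma_0=0$.

**Theorem 1.** *For each fixed $r$,*

$$(D_k,\Delta_k)_{k=1}^r\ \xrightarrow{d}\ \big(\tfrac32\Gamma_k,\ \tfrac12\Gamma_k\big)_{k=1}^r.$$

*With probability tending to one, the $k$th fit has exactly $k$ declines for each $k\le r$.*

The proof is in Section A.4, but the factor $3/2$ can be seen informally. Suppose that $\mu$ has slope $a$ per observation, and that two adjacent stretches of length $\ell$ have their sample means in the wrong order. The log probability that the resulting decline survives until $\lambda$ is about $-(\lambda+a\ell^2/2)^2/\ell$. This is largest when $a\ell^2/2=\lambda/3$. At that length, lowering $\lambda$ raises the log probability at rate $8\lambda/(3\ell)$, and lowers the residual sum of squares at rate $4\lambda/\ell$. The ratio is $3/2$, whatever the slope.

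## 3 The rest of the path

Theorem 1 concerns rare, isolated declines. For smaller $\lambda$ the declines are everywhere and interact, but the constants do not change.

**Theorem 2.** *For each $\delta\in(0,1/2)$,*

$$\max_{n^\delta\le k\le n^{1-\delta}}\left(\Big|\frac{D_k}{k}-\frac32\Big|+\Big|\frac{\Delta_k}{k}-\frac12\Big|\right)\to0\quad\text{in probability}.$$

In other words, $D:N:\Delta$ is asymptotically $3:2:1$. Unbiasedness of $\hat C_p$ supplies one relation, $2\mathrm EN=\mathrm ED+\mathrm E\Delta$. The other, $\mathrm ED\sim3\mathrm E\Delta$, comes from differentiating the cube-root scaling of Brownian motion with parabolic drift. The proof is in Section A.5.

The ratio $2:1$ has a precedent for the isotonic fit itself. In the Brownian limit, its expected number of pieces is twice its risk (Groeneboom 2011, Lemma 2.4 and Remark 2.7; see also Meyer & Woodroofe 2000). That identity was obtained with Airy functions, which we do not need.

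## 4 Selection by $C_p$

Charge $\alpha\sigma^2$ for each piece, and let

$$\hat k_\alpha=\operatorname*{argmin}_{k\ge0}\ (\alpha k-D_k).$$

The criterion (2) attains its minimum at one of the $\lambda_k$, so it selects the fit numbered $\hat k_2$. For $\alpha>3/2$, put $\gamma=2\alpha/3$, and let $\rho\in(0,1)$ solve

$$1-\rho=e^{-\gamma\rho}. \tag{4}$$

Let $J$ be the time at which the random walk $\gamma k-\Gamma_k$, $k\geq 0$, attains its minimum.

**Theorem 3.**

*(i) If $\alpha\ge2$, then $(\hat k_\alpha,\Delta_{\hat k_\alpha})\xrightarrow{d}(J,\Gamma_J/2)$, and the number of declines in the selected fit also converges in law to $J$. Here*

$$\mathrm P(J=0)=\rho,\qquad \mathrm P(J=k)=\rho\,e^{-\gamma k}\sum_{j=0}^{k-1}\Big(1-\frac jk\Big)\frac{(\gamma k)^j}{j!}\quad(k\ge1),$$

*and $\mathrm EJ=(1-\rho)/[\rho(1-\gamma+\gamma\rho)]$. In particular, the selected fit is monotone with probability tending to $\rho$.*

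*(ii) If $3/2<\alpha<2$, the same holds when the search is restricted to $k\le n^{1-\delta}$, for any fixed $\delta\in(0,1)$.*

*(iii) If $\alpha\le3/2$, then $\hat k_\alpha\to\infty$ in probability. If $\alpha<3/2$, then $\mathrm P(\hat k_\alpha>n^{1-\delta})\to1$ for every $\delta>0$.*

*These statements remain true if the criterion uses an estimate $\hat\sigma^2=\sigma^2+O_P(n^{-c})$, with $c>0$.*

The proof is in Section A.6. The last clause covers the variance estimate based on the isotonic residuals, which is $\sqrt n$-consistent (Meyer & Woodroofe 2000).

For $C_p$ we have $\gamma=4/3$, and the limit law is as follows.

| Spurious declines | 0 | 1 | 2 | 3 | 4 or more |
|---|---|---|---|---|---|
| Limiting probability | 0.454 | 0.120 | 0.074 | 0.053 | 0.299 |

Its mean is about 4.4. So $C_p$ serves well for estimation: its total squared error exceeds that of isotonic regression by only $O_P(\sigma^2)$. As a verdict on monotonicity, however, it is asymptotically wrong more often than right.

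## 5 Testing monotonicity

Since $\rho$ does not depend on $f$, we can choose the charge to achieve a given error rate. Solving (4) with $1-\rho=q$ gives

$$\alpha_q=\frac{3\log(1/q)}{2(1-q)}.$$

**Corollary 1.** *Let $0<q\le1/2$, and reject monotonicity when $\max_{k\ge1}D_k/k>\alpha_q$. Under (3), the rejection probability tends to $q$. If instead $f$ is continuous and is not nondecreasing, it tends to one.*

The proof is in Section A.7. For example, $\alpha_{0.05}\approx4.73$ and $\alpha_{0.01}\approx6.98$. The test can be read directly off the solution path.

A related statistic is the largest knot $\lambda_1$, which equals the largest gap between the cumulative sums of $y$ and their greatest convex minorant. Durot (2003) based a test on this gap, calibrated at constant $f$. Under (3) the gap has order $n^{1/3}(\log n)^{2/3}$ (Kiefer & Wolfowitz 1976, Durot & Tocquet 2003), on a scale that depends on $f'$. Corollary 1 attains its nominal level in the limit for every $f$ in (3), without resampling or estimating $f'$.

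## 6 Discussion

We have shown that a nonmonotone $C_p$ fit is, by itself, little evidence against an increasing trend, and that a larger charge per piece gives any desired limiting error rate.

The results have limitations. They are pointwise in $f$ and exclude flat stretches, so Corollary 1 makes no claim about the level at a constant $f$. The proof of Theorem 1 relies on $\log n$ being large, so convergence may be slow; we have not studied finite-sample accuracy. Finally, we have not removed the restriction in Theorem 3(ii). That restriction plays no part in the results for $C_p$ or for the test.

## A Appendix

We rescale so that $\sigma=1$, and take $n$ large. The positive constants $c,C$ may change from line to line and may depend on $f$ and on fixed parameters. Constants in $O(\epsilon)$ do not depend on $\epsilon$. "With high probability" means with probability tending to one. A bar denotes an average. Set

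$$a=\frac{\min f'}{n},\qquad L=\Big(\frac{\log n}{12a^2}\Big)^{1/3},\qquad H=\frac32aL^2,\qquad \kappa=4aL.$$

Then $L\asymp n^{2/3}(\log n)^{1/3}$, $H\asymp\sqrt{L\log n}$ and $\kappa H=\frac12\log n$.

Let $\Omega$ be the event that $|\sum_{i\in I}z_i|\le C_0\sqrt{|I|\log n}$ for every interval $I$, with $C_0$ chosen so that $\mathrm P(\Omega^c)\le n^{-20}$. The quantities whose means we bound are at most $Cn(1+\|y\|^2)$. By Cauchy–Schwarz, $\Omega^c$ contributes $O(n^{-8})$ to these means, and we omit such terms.

### A.1 Identities along the path

Put $u_j=\sum_{i\le j}(y_i-\hat\beta_{\lambda,i})$. The solution of (1) is characterized by

$$u_0=u_n=0,\quad 0\le u_j\le\lambda,\quad u_j=0\ \text{ if }\hat\beta_{\lambda,j}<\hat\beta_{\lambda,j+1},\quad u_j=\lambda\ \text{ if }\hat\beta_{\lambda,j}>\hat\beta_{\lambda,j+1}. \tag{5}$$

We use three facts from Tibshirani et al. (2011).

- As $\lambda$ increases, pieces merge and never split.
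- Between knots, the first piece $A$ of each decline moves at rate $-1/|A|$, its last piece $B$ moves at rate $1/|B|$, and all other pieces stand still.
- For fixed $\lambda$, the fit is Lipschitz in $y$. Its Jacobian is almost everywhere the projection $P_\lambda$ that averages within pieces. This also holds for $\lambda=\infty$ (Meyer & Woodroofe 2000).

Define

$$g=\hat\beta_\lambda-\hat\beta_\infty,\quad p(\lambda)=\sum_i(\hat\beta_{\lambda,i}-\hat\beta_{\lambda,i+1})_+,\quad V(\lambda)=\int_\lambda^\infty p,\quad w(\lambda)=\sum_{\text{declines}}\Big(\frac1{|A|}+\frac1{|B|}\Big).$$

Between knots,

$$-p'=w,\qquad -D'=2\lambda w,\qquad -\Delta'=2p+2\sum_{\text{declines}}(\bar\mu_B-\bar\mu_A). \tag{6}$$

Thus $D$ and $\Delta$, like $N$, are nonincreasing. Integrating (6), and expanding squares for the last identity, we get

$$D=2V+2\lambda p,\qquad \Delta=2V-2\langle\mu,g\rangle\ge2V,\qquad D+\Delta=2\langle z,g\rangle. \tag{7}$$

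A merge replaces $d\hat\beta_\lambda/d\lambda$ by its average over the new piece. So $w=\|d\hat\beta_\lambda/d\lambda\|^2$ is nonincreasing, and for $s<\lambda$,

$$(\lambda-s)p(\lambda)+\tfrac12(\lambda-s)^2w(\lambda)\le V(s). \tag{8}$$

By the envelope theorem, $V(\lambda)$ is the optimal value of (1) at $\infty$ minus the optimal value at $\lambda$. Hence $\nabla_yV=g$, and strong convexity gives $\|g\|^2\le2V$. The Jacobian of $g$ is $\Pi=P_\lambda-P_\infty$, an orthogonal projection of rank $N$. It follows that $V$ is convex in $y$. Also, by (7),

$$\nabla_yD=2\Pi y,\qquad\nabla_y\Delta=2g-2\Pi\mu. \tag{9}$$

For a Lipschitz map $g$, the variable $\langle z,g\rangle-\operatorname{div}g$ has mean zero and variance $\mathrm E\|g\|^2+\mathrm E\operatorname{tr}[(\nabla g)^2]$ (Bellec & Zhang 2021, Theorem 2.1). Here this gives

$$2\mathrm EN=\mathrm ED+\mathrm E\Delta,\qquad \mathrm E\big(\langle z,g\rangle-N\big)^2=\mathrm E\|g\|^2+\mathrm EN. \tag{10}$$

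A *triple* $\tau=(i,j,k)$, with $0\le i<j<k\le n$, specifies adjacent intervals $A=(i,j]$ and $B=(j,k]$, of lengths $\ell$ and $\ell'$. Its *contrast* is

$$G_\tau=v(\bar y_A-\bar y_B)\sim N(-m,v),\qquad v=\frac{\ell\ell'}{\ell+\ell'},\qquad m=\frac{b\,a\,\ell\ell'}2,$$

where $b\ge1$ is a value taken by $f'/\min f'$ on $[i/n,k/n]$. For any family of triples with disjoint spans,

$$V(\lambda)\ge\sum_\tau\frac{(G_\tau-\lambda)_+^2}{2v_\tau}. \tag{11}$$

To see this, add $\sum_\tau t_\tau(1_A/\ell-1_B/\ell')$ to $\hat\beta_\infty$, with $t_\tau\ge0$. Since $\hat\beta_\infty$ is nondecreasing, the criterion (1) falls by at least $\sum_\tau[t_\tau(G_\tau-\lambda)-t_\tau^2/2]/v_\tau$. Now maximize over the $t_\tau$.

We call the pieces of $\hat\beta_\infty$ *blocks*. Jumps between blocks are upward for every $\lambda$, so by (5) the problem separates over blocks. For a block $(i,k]$ with at least two points, the *peak* is the index $j$ that maximizes the cumulative isotonic residual. We identify the block with $\tau=(i,j,k)$. The maximum equals $G_\tau$, which we call the block's *height*.

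By (5), a block is split at $\lambda$ exactly when its height exceeds $\lambda$. A split block contains a decline, since a nondecreasing solution of (1) is the isotonic fit. Let $U_\lambda$ be the union of the split blocks, and $S(\lambda)$ their number. Then $S\le N$.

### A.2 Large contrasts

Call a triple *$\epsilon$-regular* if $\ell/L$, $\ell'/L$ and $b$ all lie in $[1-\epsilon,1+\epsilon]$.

**Lemma 1.** *(i) Uniformly in $x\in[0,1]$, $\mathrm E|U_{xH}|\le n^{1-x^{3/2}/3+o(1)}$.*

*(ii) For each small $\epsilon>0$ there is $\eta\in(0,\epsilon)$ such that, with high probability, every triple with $G_\tau\ge(1-\eta)H$ is $\epsilon$-regular and has $G_\tau\le(1+\epsilon)H$.*

*Proof.* Since $v\le\min(\ell,\ell')$, on $\Omega$ we have

$$G_\tau\le2C_0\sqrt{\min(\ell,\ell')\log n}-a\ell\ell'/2\le CH. \tag{12}$$

Fix $x>0$. By (12), $G_\tau\ge xH$ forces $\min(\ell,\ell')\ge cL$, and then $\max(\ell,\ell')\le CL$.

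Round $i,j,k$ down to multiples of $\lceil n^{2/3}\rceil=o(L)$. This changes $\ell/L$, $\ell'/L$ and $b$ by $o(1)$, and on $\Omega$ it changes $G_\tau$ by $o(H)$. There are $n^{1/3+o(1)}$ rounded triples with lengths in this range.

Write $s=\ell/L$ and $s'=\ell'/L$. For any triple,

$$\frac{(xH+m)^2}{2v}=\frac{\Lambda\log n}{3},\qquad \Lambda=\frac{(3x+bss')^2(s+s')}{32ss'}, \tag{13}$$

so $\mathrm P(G_\tau\ge xH)\le n^{-\Lambda/3}$. We have $s+s'\ge2\sqrt{ss'}$ and $3x+ss'\ge4(x^3ss')^{1/4}$. Hence $\Lambda\ge x^{3/2}$, with equality exactly when $s=s'=\sqrt x$ and $b=1$.

On $\Omega$, $|U_{xH}|$ is at most $CL$ times the number of rounded triples with contrast at least $(x-o(1))H$. This proves (i) for fixed $x>0$. The case $x=0$ is trivial, and monotonicity in $x$ gives uniformity.

For (ii), compactness gives $\eta>0$ such that, at $x=1-2\eta$, we have $\Lambda\ge1+c$ for all triples in the above range that are not $\epsilon/2$-regular. At $x=1+\epsilon/2$ we have $\Lambda\ge1+c$ for all triples. A union bound over the rounded triples finishes the proof. □

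### A.3 A uniform law of large numbers

Let

$$\Psi(\lambda)=\frac{n^{1-(\lambda/H)^{3/2}/3}}{(1+\lambda)^2}.$$

This function is decreasing, with $\Psi(H)=n^{o(1)}$. On $[0,H]$ it changes by a bounded factor when $\lambda$ is multiplied by $1+O(1/\log n)$.

**Lemma 2.** *(i) Uniformly in $\lambda\in[0,H]$, each of $\mathrm EV$, $\mathrm EN$, $\mathrm ED$ and $\mathrm E\Delta$ equals $n^{o(1)}\Psi$, and $\lambda\mathrm Ep+\lambda^2\mathrm Ew\le n^{o(1)}\Psi$.*

*(ii) Fix $\eta\in(0,1)$, and let $X$ be $N$, $D$ or $\Delta$. There is $c>0$ such that, with high probability,*

$$|X(\lambda)/\mathrm EX(\lambda)-1|\le n^{-c}\quad\text{for all }\lambda\le(1-\eta)H.$$

*On this range $\Psi$ and $\mathrm EX$ are at least $n^{\eta/4}$.*

*Proof. Upper bounds.* We begin with a pointwise bound, of the kind given by the min-max formulas of Chatterjee & Ghoshal (2026). Fix $i$, and let $(h,j]$ be the maximal interval containing $i$ on which the fit is at least $\hat\beta_{\lambda,i}$. Then $u_h=0$, and $u_j=\lambda$ unless $j=n$. Put $d=\min(n-i+1,\lceil n^{2/3}\rceil)$ and $k=\min(j,i+d-1)$. Averaging over $(h,k]$ gives, on $\Omega$,

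$$\hat\beta_{\lambda,i}\le\mu_{i+d-1}+C_0\sqrt{\frac{\log n}{k-h}}-\frac{u_k}{k-h}.$$

Either $k-h\ge d$ or $u_k=\lambda$. In the second case the last two terms sum to at most $C\log n/(1+\lambda)$. The lower bound is symmetric, so

$$|\hat\beta_{\lambda,i}-\mu_i|\le C\log n\,\Big[(1+\lambda)^{-1}+n^{-1/3}+\min(i,n+1-i)^{-1/2}\Big].$$

This holds for all $\lambda$, and so covers $\hat\beta_\infty$ too. Define

$$R=\sum_{i\in U_\lambda}\big[(\hat\beta_{\lambda,i}-\mu_i)^2+(\hat\beta_{\infty,i}-\mu_i)^2\big].$$

For $\lambda\le H$, on $\Omega$, we get $R\le n^{o(1)}[1+|U_\lambda|/(1+\lambda)^2]$. By Lemma 1(i), $\mathrm ER\le n^{o(1)}\Psi$.

Since $g$ vanishes off $U_\lambda$, we have $2V\le\Delta\le R$. Inequality (8) with $s=(1-1/\log n)\lambda$ then bounds $\lambda\mathrm Ep$ and $\lambda^2\mathrm Ew$. Finally (7) bounds $\mathrm ED$, and (10) bounds $\mathrm EN$.

*Lower bounds.* Each of $\mathrm EN$, $\mathrm ED$, $\mathrm E\Delta$ is at least $2\mathrm EV$. By (11),

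$$2\mathrm EV\ge\sum_\tau\mathrm P(G_\tau\ge\lambda+\sqrt{v_\tau}).$$

If $\lambda\le n^{1/3}$, use $cn/(1+\lambda)^2$ disjoint triples with $\ell=\ell'=\lceil(1+\lambda)^2\rceil$. For these, $(\lambda+m)/\sqrt v$ is bounded, so $\mathrm EV\ge c\Psi$.

If $n^{1/3}<\lambda=xH$, take $\ell=\ell'=\lceil\sqrt xL\rceil$, and place the triples in a fixed interval on which $f'\le(1+\epsilon)\min f'$. There is room for $cn/L\ge n^{1-o(1)}/(1+\lambda)^2$ of them. By (13), each probability is at least $n^{-x^{3/2}/3-O(\epsilon)-o(1)}$. As $\epsilon$ is arbitrary, (i) follows.

*Concentration.* The projection $\Pi$ involves only coordinates in $U_\lambda$, and $\Pi\hat\beta_\infty=0$. So $\|\Pi\mu\|^2\le R$. The set $U_\lambda$ consists of $N+S\le2N$ pieces, so $\|\Pi z\|^2\le2C_0^2N\log n$ on $\Omega$. By (9) and the Gaussian Poincaré inequality, $D$ and $\Delta$ have variance at most $n^{o(1)}\Psi$. By (7) and (10), so does $N$.

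For $\lambda\le(1-\eta)H$ we have $\Psi\ge n^{\eta/3-o(1)}$, which gives the last claim of the lemma. The function $\mathrm EX$ is continuous, since a fixed $\lambda$ is almost surely not a knot. We can therefore partition $[0,(1-\eta)H]$ by $O(n^{\eta/20}\log n)$ points, between which $\mathrm EX$ changes by a factor of at most $1+n^{-\eta/20}$.

By Chebyshev's inequality, the probability that $|X/\mathrm EX-1|>n^{-\eta/20}$ at one or more of these points is at most

$$n^{\eta/20+\eta/10-\eta/4+o(1)}\to0.$$

Monotonicity of $X$ extends the bound to the whole interval, with $c=\eta/21$. □

### A.4 Proof of Theorem 1

We show that the heights of the blocks are conditionally independent, with nearly equal hazard rates at the top of their range. We then show that the largest knots are exactly the largest heights.

An *end segment* of an interval is a nonempty initial or final segment of it. For a triple $\tau$, put $T_\tau=\max(T_A,T_B)$, where

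$$T_A=\ell\max_I(\bar y_A-\bar y_I),\qquad T_B=\ell'\max_{I'}(\bar y_{I'}-\bar y_B),$$

and $I$ and $I'$ range over the end segments of $A$ and $B$. Let $\pi_\tau(t)=\mathrm P(T_\tau\le t)$.

To interpret $T_\tau$, fit the value $\bar y_A-t/\ell$ on $A$ and the value $\bar y_B+t/\ell'$ on $B$. The cumulative residual, started from 0 at $i$, equals $t$ at $j$ and 0 at $k$. The residuals on an end segment $I$ of $A$ sum to $|I|(\bar y_I-\bar y_A+t/\ell)$, and there is a similar formula on $B$. Therefore

$$\text{the cumulative residual stays in }[0,t]\iff T_\tau\le t. \tag{14}$$

**Lemma 3.** *The function $\log\pi_\tau$ is concave. For sufficiently small $\epsilon$, uniformly over $\epsilon$-regular triples and $t\ge3H/4$, its right derivative satisfies*

$$0\le(\log\pi_\tau)'(t)\le\frac{C\log\log n}{H}=o(\kappa).$$

*Proof.* The set $\{(y,t):T_\tau\le t\}$ is convex, and marginals of log-concave functions are log-concave (Prékopa 1973). This proves concavity. The derivative bound will then follow from $\pi_\tau(H)/\pi_\tau(H/2)\le C\log^2n$. Since $T_A$ and $T_B$ are independent and can be treated alike, it suffices to show that

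$$\mathrm P(T_A\le H)\le\frac{C\log n}{L},\qquad \mathrm P(T_A\le H/2)\ge\frac cL. \tag{15}$$

Let $Q(s)$ be the probability that $\bar z_I\ge\bar z_A-s$ for all end segments $I$ of $A$. Regularity gives $|\bar\mu_I-\bar\mu_A|\le(\frac12+O(\epsilon))aL$ and $H/\ell=(\frac32+O(\epsilon))aL$. So the first probability in (15) is at most $Q(3aL)$, and the second is at least $Q(aL/8)$. Note that $aL\sqrt\ell\asymp\sqrt{\log n}$.

Let $W_j$ be a standard normal random walk, and let $d=\lfloor\ell/2\rfloor$. Write $e_k=\mathrm P(W_j+sj>0,\ 1\le j\le k)$. The event defining $Q(s)$ is independent of $\{\bar z_A\ge0\}$. Intersecting the two events, and reading $z$ inward from both ends of $A$, gives $Q(s)\le2e_d^2$.

Sparre Andersen's identity (Feller 1971, Section XII.7) states that

$$\sum_{k\ge0}x^ke_k=\exp\Big(\sum_{j\ge1}\frac{x^j}{j}\Phi(s\sqrt j)\Big).$$

Take $x=1-1/d$ and $d^{-1/2}\le s\le1$. The left side is at least $cde_d$. The right side equals $d\exp(-\sum_jx^j\Phi(-s\sqrt j)/j)$. For $j\le s^{-2}$ we have $x^j\Phi(-s\sqrt j)\ge\frac12-j/d-s\sqrt j$, so the last sum is at least $\log(1/s)-C$. Hence $e_d\le Cs$, and $Q(3aL)\le C(aL)^2\le C\log n/L$.

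For the lower bound, the same identity at $s=0$ gives $e_d=\binom{2d}{d}4^{-d}\ge c/\sqrt d$. Conditioned to stay positive for $d$ steps and divided by $\sqrt d$, the walk converges weakly to Brownian meander (Bolthausen 1976). So for some constant $M$,

$$\mathrm P(0<W_j\le M\sqrt d,\ 1\le j\le d)\ge c/\sqrt d.$$

Apply this to the two halves of $A$, read inward. Both events occur with probability at least $c/\ell$. When they do, the sum of $z$ over $A$ lies in $[0,2M\sqrt\ell]$. An end segment contained in its own half has a positive sum, and any longer one has sum at least $-M\sqrt\ell$. Thus $Q(4M/\sqrt\ell)\ge c/\ell$. Since $4M/\sqrt\ell\le aL/8$ for large $n$, (15) follows. □

**The law of the heights.** Let $\mathcal G$ record the blocks and their peaks. At $t=G_\tau$, both fitted values in (14) equal the mean over the span of $\tau$. So, up to null sets, a given configuration of blocks and peaks occurs exactly when the block means increase and $T_\tau\le G_\tau$ for each of its triples.

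For a fixed configuration, the block means, the $G_\tau$ and the $T_\tau$ are functions of mutually orthogonal projections of $y$, and hence are independent. Given $\mathcal G$, the pairs $(G_\tau,T_\tau)$ are therefore independent across blocks. The height $G_\tau$ has conditional density proportional to

$$e^{-(t+m)^2/(2v)}\,\pi_\tau(t),\qquad t>0, \tag{16}$$

and

$$\mathrm P(T_\tau\le t\mid\mathcal G,\text{ all heights})=\pi_\tau(t)/\pi_\tau(G_\tau),\qquad t\le G_\tau. \tag{17}$$

Let $h_\tau$ be the hazard rate of (16). If $\tau$ is $\epsilon$-regular, Lemma 3 shows that the logarithm of (16) is concave, with slope $-(1+O(\epsilon))\kappa$ on $[(1-\epsilon)H,(1+2\epsilon)H]$. Since $\epsilon\kappa H\to\infty$, integration gives

$$h_\tau(t)=(1+O(\epsilon))\kappa\quad\text{for }|t-H|\le\epsilon H. \tag{18}$$

Order the heights as $G_{(1)}>G_{(2)}>\cdots$, end the list with 0, and define

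$$\xi_k=\int_{G_{(k+1)}}^{G_{(k)}}\ \sum_{\tau:\,G_\tau>t}h_\tau(t)\,dt.$$

Condition on $\mathcal G$ and on the values and labels of all but the $k$ largest heights. This determines the $\xi_j$ with $j>k$. The remaining heights are independent and conditioned to exceed $G_{(k+1)}$. The variable $\xi_k$ is the cumulative hazard of their minimum, evaluated at that minimum, so it is standard exponential.

Thus the $\xi_k$ are exactly independent standard exponentials given $\mathcal G$. Extend the sequence by independent copies, and let $\Gamma_k$ denote its partial sums.

**The path above $\lambda_*$.** Fix a small $\epsilon$, take $\eta$ from Lemma 1(ii), and put $\lambda_*=(1-\eta)H$. We work on the event of that lemma.

Suppose that for some $\lambda\ge\lambda_*$ a decline occupies $(i,k]$ and has a downward jump at $j$. Then $u_i=u_k=0$ and $u_j=\lambda$, which gives $G_{(i,j,k)}>\lambda$. So this triple is $\epsilon$-regular. Taking $j$ to be the first jump of the decline and then the last, we find that its end pieces satisfy

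$$|A|,\ |B|=(1+O(\epsilon))L,\qquad\bar\mu_B-\bar\mu_A=(1+O(\epsilon))aL.$$

Each decline has length at least $2(1-\epsilon)L$, and each split block has length at most $2(1+\epsilon)L$. So each split block contains exactly one decline.

It follows that $w=(2+O(\epsilon))S/L$. Since $w$ vanishes above $(1+\epsilon)H$, we also have $p=\int_\lambda^\infty w=O(\epsilon)aLS$. Now (6) becomes

$$-D'=(\tfrac32+O(\epsilon))\kappa S,\qquad-\Delta'=(\tfrac12+O(\epsilon))\kappa S\qquad(\lambda\ge\lambda_*). \tag{19}$$

Compare this with (18) and the definition of $\xi_k$. Whenever $G_{(k+1)}\ge\lambda_*$,

$$D(G_{(k+1)})=(\tfrac32+O(\epsilon))\Gamma_k,\qquad\Delta(G_{(k+1)})=(\tfrac12+O(\epsilon))\Gamma_k. \tag{20}$$

In the same way, for all $\lambda\ge\lambda_*$,

$$D(\lambda)\le(\tfrac32+O(\epsilon))\Gamma_{S(\lambda)}. \tag{21}$$

By (19), $D(\lambda_*)\le CS(\lambda_*)\log n$. By Lemma 2, $D(\lambda_*)\ge n^{\eta/5}$ with high probability. Hence $S(\lambda_*)\to\infty$ in probability, and for fixed $r$ we have $G_{(r+1)}\ge\lambda_*$ with high probability.

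**No other knots intervene.** Consider the event that the $r$ highest blocks are $\epsilon$-regular and $\lambda_*\le G_{(r+1)}<G_{(1)}\le(1+\epsilon)H$. It has high probability, and is determined by $\mathcal G$ and the heights. On this event, (17) and Lemma 3 bound the conditional probability that one of these $r$ blocks has $T_\tau>G_{(r+1)}$ by

$$o(\kappa)\sum_{k\le r}\big(G_{(k)}-G_{(r+1)}\big)=o(1)\,\Gamma_r.$$

So with high probability none of them does.

By (5) and (14), a block has exactly two pieces when $T_\tau\le\lambda<G_\tau$. Therefore, with high probability, $\lambda_k=G_{(k)}$ for all $k\le r+1$, and the $k$th fit has $k$ declines for $k\le r$. Since $\epsilon$ is arbitrary, (20) proves the theorem. □

### A.5 Proof of Theorem 2

Let $F(\lambda,\theta)$ be the mean of $V(\lambda)$ when the data are $\theta\mu+z$. It is convex in $\theta$. Writing subscripts for partial derivatives, (7) gives, at $\theta=1$,

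$$\mathrm ED=2F-2\lambda F_\lambda,\qquad\mathrm E\Delta=2F-2F_\theta. \tag{22}$$

The next lemma says that $F(\lambda,\theta)$ is nearly $\theta^{2/3}F(\theta^{1/3}\lambda,1)$.

**Lemma 4.** *Fix $\delta>0$. There is $\omega=(\log n)^C$ such that, for $\theta\in[1/2,2]$ and $n^\delta\le\lambda\le H$,*

$$\theta^{2/3}F(\theta^{1/3}\lambda+\omega,1)-\frac{\omega n}{\lambda^3}\ \le\ F(\lambda,\theta)\ \le\ \theta^{2/3}F(\theta^{1/3}\lambda-\omega,1)+\frac{\omega n}{\lambda^3}.$$

*Proof.* We write $\lesssim$ for inequality up to a fixed power of $\log n$, and allow $n^\delta\le\lambda\le CH$.

*Counting crossings.* For a level $t$, put $x_i=\theta(\mu_i-t)+z_i$. Call an interval a *rise* if its $x$-sum exceeds $\lambda$, and a *fall* if its $x$-sum is below $-\lambda$. Let $\nu_\theta(\lambda,t)$ be the largest $k$ for which there are disjoint intervals $I_1<\cdots<I_{2k}$ that are alternately rises and falls, beginning with a rise.

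If $\theta t$ is not a fitted value, then $\nu_\theta(\lambda,t)$ is the number of downward crossings of $\theta t$ by the fit. Indeed, by (5), the maximal runs above and below this level that meet at a downward crossing form a rise and a fall. Conversely, the residuals on any interval sum to at most $\lambda$ in absolute value. So the fit exceeds $\theta t$ somewhere on each rise, and is below $\theta t$ somewhere on each fall. Consequently

$$p(\lambda)=\theta\int\nu_\theta(\lambda,t)\,dt. \tag{23}$$

*Localization.* On $\Omega$, a rise $I$ satisfies $\lambda<\theta|I|(\bar\mu_I-t)+C_0\sqrt{|I|\log n}$. This implies $\bar\mu_I-t\ge-C\log n/\lambda$. Likewise a fall has $\bar\mu_I-t\le C\log n/\lambda$. In particular, on $\Omega$, levels farther than $C\log n/\lambda$ from the range of $f$ contribute nothing to (23).

Fix any other level $t$. We may take the rises and falls to be minimal under inclusion, and then their proper initial sums lie in $[-\lambda,\lambda]$. A stretch of $\lceil\lambda^2\rceil$ observations has a sum outside $[-2\lambda,2\lambda]$ with probability at least $c$, whatever its mean. So, outside an event of probability $n^{-20}$, all minimal rises and falls have length $\lesssim\lambda^2$.

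On such an interval $\mu$ varies by $\lesssim\lambda^2/n\lesssim1/\lambda$. The sequence begins with a rise and ends with a fall, and $\mu$ is increasing. Hence, on $\Omega$, all its intervals lie in a window where $|\mu_i-t|\lesssim1/\lambda$. The window has $\lesssim n/\lambda$ points, and any rise or fall within it has length $\gtrsim\lambda^2$. Thus $\mathrm E\nu_\theta(\lambda,t)\lesssim n/\lambda^3$.

It follows that, for any fixed $C_1$, levels within $(\log n)^{C_1}/\lambda$ of $f(0)$ or $f(1)$ contribute $\lesssim n/\lambda^4$ to the mean of (23).

*Coupling.* Write each remaining level as $t=f(s/n)$, with $s$ real. Let $W$ be a two-sided Brownian motion. Generate the noise for mean $\mu$ as the increments of $j\mapsto W(j-s)$. Generate the noise for mean $\theta\mu$ as the increments of $j\mapsto\theta^{-1/3}W(\theta^{2/3}(j-s))$.

Put $j^*=\lfloor s+\theta^{2/3}(j-s)\rfloor$. If $C_1$ is large, this maps the window into $[0,n]$. For an interval $(i,j]$ in the window with length $\lesssim\lambda^2$, Taylor's theorem gives

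$$\Big|\sum_{h\in(i,j]}(\mu_h-t)-\frac{f'(s/n)}{2n}\big[(j-s)^2-(i-s)^2\big]\Big|\lesssim1.$$

The same holds for $(i^*,j^*]$. Its quadratic term is $\theta^{4/3}$ times the one displayed, up to an error $\lesssim1$. Outside an event of probability $n^{-20}$, the rounding in $j^*$ also changes each value of $W$ by $\lesssim1$.

So the $x$-sum over $(i^*,j^*]$ under mean $\mu$ is $\theta^{1/3}$ times the $x$-sum over $(i,j]$ under mean $\theta\mu$, up to an error of at most $\omega$. As $j\mapsto j^*$ is nondecreasing, outside the exceptional events we have

$$\nu_\theta(\lambda,t)\le\nu_1(\theta^{1/3}\lambda-\omega,t).$$

Taking means and using (23), with $\omega$ enlarged if necessary,

$$-F_\lambda(\lambda,\theta)\le-\theta F_\lambda(\theta^{1/3}\lambda-\omega,1)+\omega n/\lambda^4.$$

Integrate from $\lambda$ to $CH$, beyond which $V$ vanishes on $\Omega$ by (12). This gives the upper bound. The lower bound follows by applying the upper bound with $\theta f$ and $1/\theta$ in place of $f$ and $\theta$, and enlarging $\omega$ again. □

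To prove the theorem, consider the range $n^{\delta/4}\le\lambda\le(1-\delta)H$. If $\lambda\le n^{1/3}$, then $\Psi\asymp n/\lambda^2$, so $n/\lambda^3\le C\Psi/\lambda$. Otherwise $n/\lambda^3\le1\le n^{-\delta/4}\Psi$. By Lemma 2(i), shifting the first argument of $F$ by $\omega$ changes it by at most $n^{o(1)}\Psi/\lambda$. Hence there is $c>0$ such that, for $|\theta-1|\le1/\log n$,

$$F(\lambda,\theta)=\theta^{2/3}F(\theta^{1/3}\lambda,1)+O(n^{-c}\Psi).$$

Take $\theta=1\pm n^{-c/2}$ and expand the right side. Lemma 2(i) bounds $F$, $\lambda|F_\lambda|$ and $\lambda^2F_{\lambda\lambda}=\lambda^2\mathrm Ew$ by $n^{o(1)}\Psi$. So, with $F$ and $F_\lambda$ evaluated at $(\lambda,1)$,

$$\frac{F(\lambda,\theta)-F(\lambda,1)}{\theta-1}=\frac23F+\frac13\lambda F_\lambda+O(n^{-c/2+o(1)}\Psi).$$

By convexity, $F_\theta(\lambda,1)$ lies between these two difference quotients. Substituting in (22) gives

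$$\mathrm E\Delta=\tfrac13\mathrm ED+O(n^{-c/2+o(1)}\Psi).$$

With (10) and Lemma 2, this shows that $D/N\to3/2$ and $\Delta/N\to1/2$ in probability, uniformly over the range.

Finally, Lemma 2 shows that with high probability

$$N(n^{\delta/4})=n^{1-\delta/2+o(1)},\qquad N((1-\delta)H)\le n^{\delta/2+o(1)}.$$

So the range contains $\lambda_{k+1}$ for every $k$ between $n^\delta$ and $n^{1-\delta}$. □

### A.6 Proof of Theorem 3

**Parts (i) and (ii).** We first show that $\hat k_\alpha$ is tight. The criterion $\alpha N-D$ is zero at the isotonic fit, so it is enough to show that it is positive away from that fit. Choose $\epsilon$ so that the constant in (21) is at most some $\alpha'<\alpha$, and take $\eta$ and $\lambda_*$ as in Section A.4.

Consider $\lambda\le\lambda_*$. If $\alpha\ge2$, then (10) and Lemma 2 give, with high probability and for all these $\lambda$,

$$\alpha N-D\ \ge\ \mathrm E\Delta-n^{-c}(2\mathrm EN+\mathrm ED)\ \ge\ n^{-o(1)}N\ >\ 0. \tag{24}$$

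If $3/2<\alpha<2$, recall that $N(\lambda_*)\ge n^{\eta/5}$ with high probability. Theorem 2 then makes the criterion positive at every permitted fit with $\lambda\le\lambda_*$.

Next consider $\lambda_*\le\lambda<G_{(r)}$. Here $N\ge S\ge r$, and (21) gives

$$\alpha N-D\ge\alpha S-\alpha'\Gamma_S.$$

By the strong law, the probability that $\alpha k>\alpha'\Gamma_k$ for all $k\ge r$ tends to one as $r\to\infty$. Since $G_{(r)}=\lambda_r$ with high probability, we conclude that

$$\lim_{r\to\infty}\limsup_{n\to\infty}\mathrm P(\hat k_\alpha\ge r)=0.$$

The walk $\alpha k-\frac32\Gamma_k=\frac32(\gamma k-\Gamma_k)$ has positive drift, and almost surely has the unique minimizer $J$. Tightness and Theorem 1 now give the stated convergence.

**The law of $J$.** Let $\mathcal P$ be the Poisson counting process with points $\Gamma_1,\Gamma_2,\ldots$. Then $J=0$ exactly when $\mathcal P(\gamma j)\ge j$ for all $j$. Regard the increments of $\mathcal P(\gamma j)$ as the offspring counts of successively explored individuals in a Poisson$(\gamma)$ branching process. The condition says that the process survives, and the survival probability is the solution $\rho$ of (4).

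Splitting the walk at time $k$, and reversing its first $k$ steps, gives

$$\mathrm P(J=k)=\rho\,\mathrm P\big(\mathcal P(\gamma j)<j,\ 1\le j\le k\big).$$

The ballot theorem (Takács 1967) says that $k$ exchangeable nonnegative integers with total $s$ have every $j$th partial sum below $j$ with probability $(1-s/k)_+$. Averaging over $s=\mathcal P(\gamma k)$ gives the formula in the theorem.

The number of new minima of the walk is geometric, with mean $(1-\rho)/\rho$. The time between successive new minima is distributed as the total progeny of the branching process conditioned on extinction, which has mean $1/[1-\gamma(1-\rho)]$. The product is $\mathrm EJ$.

**Part (iii).** If $\alpha\le3/2$, the walk $\alpha k-\frac32\Gamma_k$ is almost surely unbounded below. Given $r$, its minimum over $k\le r'$ is therefore attained beyond $r$ with probability tending to one as $r'\to\infty$. By Theorem 1, $\mathrm P(\hat k_\alpha\le r)\to0$.

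Now let $\alpha<3/2$, and take $\delta$ small. By Theorem 2 and monotonicity of $D_k$, with high probability the criterion is at least $-2n^{1-\delta}$ for all $k\le n^{1-\delta}$. At $k=\lfloor n^{1-\delta/2}\rfloor$ it is at most $-cn^{1-\delta/2}$. So $\hat k_\alpha>n^{1-\delta}$ with high probability.

**Estimated variance.** Using $\hat\sigma^2$ replaces $\alpha$ by $\alpha+O_P(n^{-c})$. This is absorbed by the margin $n^{-o(1)}N$ in (24). Every other step needs only that the perturbation tend to zero in probability. □

### A.7 Proof of Corollary 1

The test rejects exactly when $\hat k_{\alpha_q}>0$, and $\alpha_q>2$ for $q\le1/2$. So the first claim follows from Theorem 3(i).

Suppose that $f$ is continuous and is not nondecreasing. Its integral is not convex, so there is a triple with $\ell,\ell'\asymp n$ and $\mathrm EG_\tau\ge3cn$. Take $\lambda=cn$. The identity for $D$ in (7), as well as (10) and (11), holds for any mean vector. Hence, with high probability, $D\ge2V\ge c'n$ for some $c'>0$.

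On the other hand, $p\le\|y\|^2/(2\lambda)=O_P(1)$, and both $\hat\beta_\lambda$ and $\hat\beta_\infty$ lie between $\min y_i$ and $\max y_i$. So $g$ has supremum norm and total variation $O_P(\sqrt{\log n})$. Summation by parts gives $\langle z,g\rangle=O_P(\sqrt{n\log n})$. The second moment in (10) is $O(n)$, so $N=O_P(\sqrt{n\log n})$ as well. Thus

$$\max_{k\ge1}D_k/k\ \ge\ D(\lambda)/N(\lambda)\to\infty\quad\text{in probability}.\qquad\square$$
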